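# Graph Entropy and the Minimax Regret of Stochastic Sleeping Experts with Adaptive Awake Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a feedback graph can reduce the worst-case regret of learning with $K$ sleeping experts. Losses are i.i.d. in $[0,1]$, awake sets may depend on earlier rounds, and selecting an expert reveals its own loss and those of its awake out-neighbors. Let $D=\log K-H$, where $H$ is Körner's entropy of the graph. For every directed graph and every horizon $T$, the minimax sleeping regret is $\Theta(\min\{T,\sqrt{KT(1+D)}\})$. For $T\ge KD^2$, it equals
$$\sqrt{2KTD}+O(\sqrt{KT}).$$
All implied constants are universal, and the result extends to any family of time-varying graphs. One efficient algorithm attains the bound for all graphs at once, without seeing the graph or knowing the horizon. When awake sets are i.i.d. or fixed in advance, the minimax rate is instead $\min\{T,\sqrt{KT}\}$ for every graph.

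## 1. Introduction

In many prediction problems, only some of the experts can be consulted in a given round. Kleinberg et al. (2008) studied such *sleeping experts* with stochastic losses and adversarial awake sets, and gave the confidence-bound algorithm AUER for bandit feedback.

A separate line of work describes side observations by a *feedback graph* (Mannor & Shamir, 2011). When all experts are awake and the horizon is long, the minimax regret is $\sqrt{\alpha T}$ up to logarithmic factors, where $\alpha$ is the independence number (Alon et al., 2015). Eldowa et al. (2023) sharpened the logarithmic factors. Cohen et al. (2016) showed that, for stochastic losses, the learner need not be shown the graphs.

Cortes et al. (2019) brought the two models together. Their algorithm AUER-N has a gap-dependent guarantee in which each expert's term is scaled by the ratio of its selections to its observations. Their lower bound is proved with bandit feedback. This leaves open how much can be gained from a given graph. In the worst case over gaps, confidence bounds give $O(\sqrt{KT\log T})$, and waking the experts in pairs gives $\Omega(\sqrt{KT})$ (Kleinberg et al., 2008; Neu & Valko, 2014). Neither bound involves the graph, and we know of no earlier worst-case bound in this model that does.

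We answer the question for i.i.d. losses and graphs with self-loops. If awake sets may react to the past, the answer is given by graph entropy, a quantity from source coding (Körner, 1973). With $D=\log K-H$ and $T\ge KD^2$, the minimax regret $R_T^*$ satisfies
$$\sqrt{2D}-32\;\le\;\frac{R_T^*}{\sqrt{KT}}\;\le\;\sqrt{2D}+14 .$$
This identifies the leading constant as $D\to\infty$. We also obtain the rate for all $D$ and $T$. The usual graph parameters do not suffice: graphs with equal size, independence number, domination number and clique cover number can have different rates.

The lower bound uses a mild form of adaptivity. The environment never looks at a loss, and only makes selected experts rest for a while. Some adaptivity is necessary. For the i.i.d. or predetermined awake sets under which AUER-N was analyzed, the minimax regret is $\Theta(\sqrt{KT})$ for every graph when $T\ge K$. At long horizons, AUER-N misses this rate by a factor of order at least $\sqrt{\log T}$.

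Adaptivity is known to be costly in other bandit models. Jin (2026) separates adaptive from oblivious action sets in linear bandits. Bacchiocchi et al. (2026) obtain a $\log K$ term for adversarial losses by withdrawing an arm's advantage after a fixed number of plays. Our combinatorial tools come from Csiszár et al. (1990), Cardinal et al. (2010) and Harutyunyan et al. (2018), and are credited where they are used.

Section 2 defines the model. Sections 3 and 4 treat adaptive and oblivious awake sets. The longer proofs are in Appendices A–C.

## 2. Preliminaries

Logarithms are natural, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$.

### 2.1. Learning scenario

There are $K\ge2$ experts. The loss vectors $\ell_1,\ell_2,\ldots\in[0,1]^K$ are i.i.d. with mean $\mu$, and their coordinates may be correlated. Let $\mathcal G$ be a nonempty family of directed graphs on $[K]$, each containing all self-loops. A fixed graph $G$ is the case $\mathcal G=\{G\}$. Round $t$ proceeds as follows.

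1. The environment chooses a nonempty awake set $A^t\subseteq[K]$ and a graph $G^t\in\mathcal G$.
2. The learner sees them and selects $I_t\in A^t$.
3. The vector $\ell_t$ is drawn independently of everything so far. The learner observes $\ell_{t,j}$ for each $j\in A^t$ with $I_t\to j$ in $G^t$.

The sleeping regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\mu_{I_t}-\min_{j\in A^t}\mu_j\Big).$$

An *adaptive* environment may base its choices on the loss distribution and on all earlier rounds. An *oblivious* one fixes or randomly draws its awake sets before the first round, which includes the i.i.d. case. We write $R_T^*(\mathcal G)$ for the minimax regret over loss distributions and adaptive environments, for learners that know $T$ and $\mathcal G$.

### 2.2. Graph entropy

A set is *independent* in a directed graph if no arc joins two distinct elements of it. Let $\mathcal I$ be the collection of sets that are independent in at least one graph of $\mathcal G$, and let $\mathcal P$ be the convex hull of their indicator vectors. Define
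$$H=\min_{x\in\mathcal P}\frac1K\sum_{j=1}^K\log\frac1{x_j},\qquad D=\log K-H .$$
For a single graph, $H$ is the Körner entropy of the underlying undirected graph under the uniform distribution.

Call $w\in(0,\infty)^K$ *admissible* if $\sum_{j\in S}1/w_j\le1$ for all $S\in\mathcal I$. Singletons are independent, so admissible weights are at least $1$. The following duality is due to Csiszár et al. (1990).

**Lemma 1** *$D$ is the minimum of $\frac1K\sum_j\log w_j$ over admissible $w$. In particular, $0\le D\le\log K$.*

*Proof.* Let $x$ attain $H$. Its entries are positive, since $(1/K,\dots,1/K)\in\mathcal P$. For admissible $w$ we have $\sum_jx_j/w_j\le1$, so Jensen's inequality gives $\sum_j\log(Kx_j/w_j)\le0$. That is, $KD\le\sum_j\log w_j$.

For $S\in\mathcal I$, optimality of $x$ in the direction $\mathbf 1_S-x$ gives $\sum_{j\in S}1/x_j\le K$. Hence $w=Kx$ is admissible, and it attains equality. ∎

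## 3. Adaptive awake sets

### 3.1. CLS

Let $n_{t,j}$ be the number of observations of expert $j$ before round $t$, and let $\widehat\mu_{t,j}$ be their average. Our algorithm uses only these statistics.

> **CLS (Common-Level Sampling).** In round $t$, if some $j\in A^t$ has $n_{t,j}=0$, select such an expert. Otherwise, select $j\in A^t$ with probability
> $$p_{t,j}=\Big(1+\frac{t}{Kn_{t,j}}\Big)\exp\Big(-2n_{t,j}(\widehat\mu_{t,j}-\theta_t)^2\Big),\tag{1}$$
> where $\theta_t<\min_{j\in A^t}\widehat\mu_{t,j}$ is chosen so that these numbers sum to one.

As $\theta_t$ increases from $-\infty$ to $\min_{j\in A^t}\widehat\mu_{t,j}$, the sum increases continuously and strictly from $0$ to a value above $1$. Thus $\theta_t$ exists, is unique, and can be found by bisection.

The exponential weights resemble those of MED and Maillard sampling (Honda & Takemura, 2011; Bian & Jun, 2022). The prefactor and the implicit normalization are in the spirit of MOSS and INF (Audibert & Bubeck, 2009).

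**Theorem 1** *For every $\mathcal G$, every $T$, every loss distribution and every adaptive environment, CLS satisfies*
$$R_T\le\sqrt{2KTD}+14\sqrt{KT}.$$

The distance $\widehat\mu_{t,j}-\theta_t$ acts as a confidence width, and it grows with $\log(1/p_{t,j})$. Let $o_{t,j}$ be the probability of observing $j$. The proof, in Appendix A, rests on the factorization
$$\frac1{p_{t,j}}=w_j\cdot\frac{o_{t,j}}{p_{t,j}}\cdot\frac1{w_jo_{t,j}},\tag{2}$$
where $w$ is optimal in Lemma 1. The first factor yields the entropy term. Side observations pay for the second. A graph lemma shows that the third is rarely large. The weights appear only in the analysis, which is why one algorithm serves all graphs.

### 3.2. Lower bound

**Theorem 2** *For every $\mathcal G$ and $T$, there is a deterministic rule choosing $(A^t,G^t)$ from $I_1,\dots,I_{t-1}$ alone such that every learner, for some independent Bernoulli losses, has*
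$$R_T\ge\sqrt{2KTD}-22\sqrt{KT}-10KD .$$

The environment partitions the experts into independent sets and presents one set at a time. Within a set, a selected expert sleeps until all the others have been selected. The proof is in Appendix B.

### 3.3. Minimax regret

**Theorem 3** *For every $\mathcal G$ and $T\ge1$, with universal implied constants,*
$$R_T^*(\mathcal G)=\Theta\Big(\min\big\{T,\sqrt{KT(1+D)}\big\}\Big).$$
*If $T\ge KD^2$, then $\sqrt{2D}-32\le R_T^*(\mathcal G)/\sqrt{KT}\le\sqrt{2D}+14$.*

*Proof.* The upper bounds follow from Theorem 1 and $R_T\le T$. The second lower bound follows from Theorem 2, since $T\ge KD^2$ means $KD\le\sqrt{KT}$.

Consider the first lower bound. If $D\le88^2$, it follows from Proposition 1 below. Otherwise, let $T_0=\lceil1600KD\rceil$. For $T\ge T_0$, each subtracted term in Theorem 2 is at most $\frac14\sqrt{KTD}$, so $R_T^*\ge\frac12\sqrt{KTD}$.

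For $T<T_0$, restarting a learner every $T$ rounds shows that $R^*_{T_0}\le\lceil T_0/T\rceil R_T^*$. Hence $R_T^*\ge\frac T4\sqrt{KD/T_0}=\Omega(T)$. ∎

**Corollary 1** *Let $T\ge K\log^2K$. Up to an additive $O(\sqrt{KT})$, the minimax regret $R_T^*(\mathcal G)$ equals:*

1. *$\sqrt{2KT\log\alpha}$, for the family of all graphs with independence number at most $\alpha\in[K]$;*
2. *$\sqrt{2KT\sum_c\pi_c\log(1/\pi_c)}$, for a disjoint union of cliques of sizes $K\pi_c$;*
3. *$\sqrt{2T\log\lambda}$, for the graph of a partial order with $\lambda$ linear extensions, where $i\to j$ when $j\preceq i$.*

*Proof.* In the first case, take $w_j=\alpha$. In the second, take $w_j=1/\pi_c$ on clique $c$. In both cases $w$ is admissible and $w/K\in\mathcal P$, so $D=\frac1K\sum_j\log w_j$.

In the third case, Kahn & Kim (1995) proved $K!\,e^{-KH}\le\lambda\le K^Ke^{-KH}$; see also Lemma 1 of Cardinal et al. (2010). Hence $\log\lambda\le KD\le\log\lambda+K$. Theorem 3 now gives all three claims. ∎

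For example, let $K=k^2$. A union of $k$ cliques of size $k$ has $D=\frac12\log K$. A graph made of $k-1$ isolated vertices and one clique has $D=o(1)$. In both graphs the independence, domination and clique cover numbers all equal $k$. Yet for $T\ge K\log^2K$, their minimax regrets are of order $\sqrt{KT\log K}$ and $\sqrt{KT}$, respectively.

## 4. Oblivious awake sets

Without adaptivity, the graph affects the minimax regret by at most a constant factor. The next statement follows from standard arguments, namely the analysis of MOSS and a pairing construction like those cited in Section 1.

**Proposition 1** *For every $\mathcal G$ and $T$, some learner has $R_T\le19\sqrt{KT}$ against all oblivious environments. Every learner has $R_T\ge\frac1{32}\min\{T,\sqrt{(K-1)T}\}$ on some instance with i.i.d. awake sets.*

AUER-N selects the awake expert minimizing $\widehat\mu_{t,j}-\sqrt{5\log t/n_{t,j}}$, with unobserved experts taken first. No graph removes the resulting logarithm.

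**Proposition 2** *For every $\mathcal G$, $K\ge4$ and $T\ge2K$, there is an oblivious instance on which AUER-N has $R_T=\Omega(\min\{T,\sqrt{KT\log T}\})$.*

Both proofs are in Appendix C.

## 5. Conclusion

For stochastic sleeping experts with adaptive awake sets, graph entropy determines the minimax rate on every graph with self-loops. It also determines the leading constant when $D\to\infty$ and $T\ge KD^2$. A learner needs no knowledge of the graph to attain these bounds. Our results concern worst-case regret when the current losses are independent of the current awake set. They leave open the exact constant for bounded $D$.

## References

Alon, N., Cesa-Bianchi, N., Dekel, O., and Koren, T. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Bacchiocchi, F., Cesari, T., and Colomboni, R. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

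Bian, J. and Jun, K.-S. Maillard sampling: Boltzmann exploration done optimally. *AISTATS*, 2022.

Cardinal, J., Fiorini, S., Joret, G., Jungers, R. M., and Munro, J. I. An efficient algorithm for partial order production. *SIAM J. Comput.*, 2010. arXiv:0811.2572.

Cohen, A., Hazan, T., and Koren, T. Online learning with feedback graphs without the graphs. *ICML*, 2016.

Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Yang, S. Online learning with sleeping experts and feedback graphs. *ICML*, 2019.

Csiszár, I., Körner, J., Lovász, L., Marton, K., and Simonyi, G. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 1990.

Eldowa, K., Esposito, E., Cesari, T., and Cesa-Bianchi, N. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.

Harutyunyan, A., Le, T.-N., Newman, A., and Thomassé, S. Domination and fractional domination in digraphs. *Electron. J. Combin.*, 2018. arXiv:1708.00423.

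Honda, J. and Takemura, A. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*, 2011.

Jin, T. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

Kahn, J. and Kim, J. H. Entropy and sorting. *J. Comput. Syst. Sci.*, 1995.

Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. Regret bounds for sleeping experts and bandits. *COLT*, 2008.

Körner, J. Coding of an information source having ambiguous alphabet and the entropy of graphs. *6th Prague Conference on Information Theory*, 1973.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Mannor, S. and Shamir, O. From bandits to experts: On the value of side-observations. *NIPS*, 2011.

Neu, G. and Valko, M. Online combinatorial optimization with stochastic decision sets and adversarial losses. *NIPS*, 2014.

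## A. CLS

This appendix proves Theorem 1. The structure of the graph enters through one lemma, which says that a sampled expert is unlikely to be poorly observed. Its proof adapts the greedy argument of Harutyunyan et al. (2018, Lemmas 2.1 and 2.2).

**Lemma 2** *Let $G\in\mathcal G$, let $w$ be admissible, and let $p$ be a distribution with support $A\subseteq[K]$. Put $o_j=\sum_{i\in A:\,i\to j}p_i$. Then, for every $\delta>0$,*
$$p\big(\{j\in A: w_jo_j\le\delta\}\big)\le2\delta .$$

*Proof.* For nonempty $U\subseteq A$,
$$\sum_{v\in U}p_v\,p(\{j\in U:v\to j\})=\sum_{v\in U}p_v\,p(\{i\in U:i\to v\}),$$
since both sides sum $p_ip_j$ over the arcs inside $U$. So for some $v\in U$, the mass of its out-neighbors in $U$ is at most that of its in-neighbors in $U$, which is at most $o_v$.

Start from $U=\{j\in A:w_jo_j\le\delta\}$. Pick such a $v$, delete it together with its in- and out-neighbors, and repeat until $U$ is empty. Each step deletes mass at most $2o_v\le2\delta/w_v$. The picked vertices form an independent set, so admissibility bounds the total by $2\delta$. ∎

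*Proof.* [Theorem 1] Fix an admissible $w$ with $\sum_j\log w_j=KD$. Let $\mathcal T\subseteq[T]$ be the set of rounds in which (1) is used. There are at most $\min\{K,T\}\le\sqrt{KT}$ other rounds, each with regret at most $1$.

Let $\mathcal F_t$ contain everything that happens before $I_t$ is drawn, including $A^t$ and $G^t$. For $t\in\mathcal T$ and $j\in A^t$, the probability of observing $j$ given $\mathcal F_t$ is
$$o_{t,j}=\sum_{i\in A^t:\,i\to j\text{ in }G^t}p_{t,i}\;\ge\;p_{t,j}.$$

Whether $j$ is observed in round $t$ is decided before $\ell_t$ is drawn. Its successive observations, extended by independent draws after round $T$, are therefore i.i.d. Let $\xi_{j,n}$ be the average of the first $n$ of them minus $\mu_j$. By Hoeffding's inequality, $\mathbb P(\xi_{j,n}>u)$ and $\mathbb P(-\xi_{j,n}>u)$ are at most $e^{-2nu^2}$ for $u\ge0$.

We use two counting facts. First, for each pair $(j,n)$, there is at most one round in which $j$ is observed while $n_{t,j}=n$. Hence, for any nonnegative functions $f_n$,
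$$\mathbb E\sum_{t\in\mathcal T}\sum_{j\in A^t}o_{t,j}\,f_{n_{t,j}}(\xi_{j,n_{t,j}})\le\sum_{j=1}^K\sum_{n\ge1}\mathbb E f_n(\xi_{j,n}).\tag{3}$$

Second, let $N_t=n_{t,I_t}$, and let $T_j$ be the number of selections of $j$. On the rounds of $\mathcal T$ with $I_t=j$, the values $N_t$ are distinct positive integers. Hence
$$\sum_{t\in\mathcal T:\,I_t=j}N_t^{-1/2}\le2\sqrt{T_j},\qquad\sum_{t\in\mathcal T}N_t^{-3/4}\le4\sum_jT_j^{1/4}\le4K^{3/4}T^{1/4}.\tag{4}$$

Set $\epsilon=\sqrt{K/T}$ and $h_n=\int_\epsilon^\infty e^{-2nu^2}du$. Since $\sum_{n\ge1}e^{-2nu^2}\le1/(2u^2)$, we have $\sum_nh_n\le1/(2\epsilon)$.

Let $j_t$ be a best awake expert. For $t\in\mathcal T$, write
$$\mu_{I_t}-\mu_{j_t}=(\mu_{I_t}-\widehat\mu_{t,I_t})+(\theta_t-\mu_{j_t})+(\widehat\mu_{t,I_t}-\theta_t).$$
We bound the expected sum of each term over $\mathcal T$.

**Term 1.** Take $f_n(y)=(-y-\epsilon)_+$, so that $\mathbb Ef_n(\xi_{j,n})\le h_n$. Given $\mathcal F_t$, the term has expectation at most $\epsilon+\sum_jp_{t,j}f_{n_{t,j}}(\xi_{j,n_{t,j}})$. By $p_{t,j}\le o_{t,j}$ and (3), its total is at most
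$$T\epsilon+\frac K{2\epsilon}=\frac32\sqrt{KT}.$$

**Term 2.** Consider the rounds with $2^k\le t<2^{k+1}$. Put $\eta=\sqrt{K/2^k}$ and
$$f_n(y)=n\eta^2\int_0^{(y-\eta)_+}e^{2nu^2}du .$$
Write $j=j_t$, $n=n_{t,j}$ and $x=\widehat\mu_{t,j}-\theta_t>0$, so that $\theta_t-\mu_j=\xi_{j,n}-x$. By (1), $p_{t,j}\ge e^{-2nx^2}/(n\eta^2)$. If $\xi_{j,n}-\eta>x$, then
$$p_{t,j}f_n(\xi_{j,n})\ge e^{-2nx^2}\int_x^{\xi_{j,n}-\eta}e^{2nu^2}du\ge\xi_{j,n}-\eta-x .$$
In all cases, therefore, $\theta_t-\mu_j\le\eta+o_{t,j}f_n(\xi_{j,n})$.

For each fixed pair $(j,n)$,
$$\mathbb Ef_n(\xi_{j,n})\le n\eta^2\int_0^\infty e^{2nu^2-2n(u+\eta)^2}du=\frac\eta4e^{-2n\eta^2}.$$
The sum over $n$ is at most $1/(8\eta)$. By (3), the rounds under consideration contribute at most $2^k\eta+K/(8\eta)=\frac98\sqrt{K2^k}$. Summing over $k\ge0$ with $2^k\le T$ gives at most $\frac98(2+\sqrt2)\sqrt{KT}\le4\sqrt{KT}$.

**Term 3.** Define
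$$y_{t,j}=\sqrt{\frac{\log(o_{t,j}/p_{t,j})}{2n_{t,j}}},\qquad g_t=\sqrt{\log_+\frac1{w_{I_t}o_{t,I_t}}}.$$
Solve (1) for $\widehat\mu_{t,I_t}-\theta_t$. By (2) and subadditivity of the square root,
$$\widehat\mu_{t,I_t}-\theta_t\le\sqrt{\frac{\log w_{I_t}}{2N_t}}+\sqrt{\frac{\log(1+T/(KN_t))}{2N_t}}+y_{t,I_t}+\frac{g_t}{\sqrt{2N_t}}.\tag{5}$$

By (4) and the Cauchy–Schwarz inequality, the first part of (5) sums to at most
$$\sum_j\sqrt{2T_j\log w_j}\le\sqrt{2KTD}.$$

Since $\log(1+z)\le\sqrt z$, the second part is at most $2^{-1/2}(T/K)^{1/4}N_t^{-3/4}$. By (4), it sums to at most $3\sqrt{KT}$.

For the third part, note that $p_{t,j}=o_{t,j}\exp(-2n_{t,j}y_{t,j}^2)$. Also, $(y-\epsilon)_+e^{-2ny^2}\le h_n$ for all $y\ge0$. Thus
$$\mathbb E[y_{t,I_t}\mid\mathcal F_t]\le\epsilon+\sum_{j\in A^t}o_{t,j}h_{n_{t,j}}.$$
By (3) with $f_n\equiv h_n$, its expected sum is at most $\frac32\sqrt{KT}$.

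For the fourth part, Lemma 2 gives $\mathbb P(g_t^2>s\mid\mathcal F_t)\le2e^{-s}$ for $s\ge0$. Hence $\mathbb E[g_t^3\mid\mathcal F_t]\le2\Gamma(5/2)\le3$. By Hölder's inequality and (4),
$$\mathbb E\sum_{t\in\mathcal T}\frac{g_t}{\sqrt{2N_t}}\le\frac1{\sqrt2}(3T)^{1/3}\big(4K^{3/4}T^{1/4}\big)^{2/3}\le3\sqrt{KT}.$$

Including the rounds outside $\mathcal T$, the coefficients of $\sqrt{KT}$ add up to $1+\frac32+4+3+\frac32+3=14$. ∎

## B. Lower bound for adaptive awake sets

This appendix proves Theorem 2 from two lemmas. The first turns entropy into a partition. It follows the greedy coloring argument of Cardinal et al. (2010, Theorem 2), with weights chosen so that the error depends on $D$ rather than $H$.

**Lemma 3** *There is a partition of $[K]$ into sets $S_c\in\mathcal I$ such that $\Lambda=\frac1K\sum_c|S_c|\log|S_c|$ satisfies $\Lambda\le D\le(\sqrt\Lambda+1)^2$.*

*Proof.* Repeatedly remove a largest member of $\mathcal I$ among the remaining experts. The point $\sum_c\frac{|S_c|}K\mathbf 1_{S_c}$ lies in $\mathcal P$, which gives $\Lambda\le D$.

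Let $m_j$ be the size of the class containing $j$. Take $S\in\mathcal I$ and list its elements $j_1,j_2,\dots$ from last removed to first removed. When the class of $j_k$ was chosen, the set $\{j_1,\dots,j_k\}\in\mathcal I$ was still available. Hence $m_{j_k}\ge k$.

Since $\sum_{k\ge1}k^{-1}(1+\log k)^{-2}\le2$, the weights $w_j=2m_j(1+\log m_j)^2$ are admissible. Lemma 1 and Jensen's inequality give
$$D\le\Lambda+2\log(1+\Lambda)+\log2\le(\sqrt\Lambda+1)^2.\qquad∎$$

A *sweep* of an independent set of size $m$ lasts $m$ rounds. Exactly the experts of the set are awake at the start, and each one sleeps after being selected. A sweep thus reveals one loss of each expert in the set, and nothing else.

**Lemma 4** *Let $m\ge1$ and $n\ge0$ be integers, and let $L=\log m$. There is a product prior on the means of $m$ independent Bernoulli experts under which every learner's expected regret over $n$ sweeps is at least*
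$$m\big(\sqrt{2nL}-20\sqrt n-8L\big).$$

*Proof.* The bound is nonpositive for $L\le200$, so assume $L>200$. Let $a=\lceil8L+n/L\rceil$, and draw the means independently from $\mathrm{Beta}(a+1,a+1)$.

Fix sweep $s+1$, where $0\le s<n$. Put $N=2a+s$ and $q_j=(a+Z_j)/N$, where $Z_j$ counts the ones among the first $s$ observations of $j$.

In any round of this sweep, condition on the learner's observations and selections, including the current selection. The awake sets depend only on selections, so the likelihood factorizes over experts. The means of the awake experts are therefore independent, with densities
$$f_j(x)\propto x^{Nq_j}(1-x)^{N(1-q_j)},\quad\text{that is,}\quad f_j(x)=f_j(q_j)e^{-N\,\mathrm{kl}(q_j,x)}.$$
Here $\mathrm{kl}$ is the Bernoulli divergence. The mean of $f_j$ is $(Nq_j+1)/(N+2)\ge q_j-1/N$.

Define
$$r=\frac{L^{1/4}}{\sqrt a},\qquad v=\sqrt{\frac L{2N}},\qquad\beta=L^{-1/2}+8v^2,\qquad u=(1-\beta-L^{-1/2})\,v.$$
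Since $a\ge8L$, we have $8r^2\le L^{-1/2}$ and $8v^2\le1/4$. It follows that
$$3N^{-1/2}\le v/2\le u\le v,\qquad4(r+u)^2\le\beta<1.$$
Call expert $j$ *central* if $|q_j-\frac12|\le r$.

**Step 1: the posterior tail of a central expert.** Pinsker's inequality gives $1=\int f_j\le f_j(q_j)\sqrt{\pi/(2N)}$, so $f_j(q_j)\ge\sqrt N/2$. For central $j$,
$$N\,\mathrm{kl}(q_j,q_j-u)=N\int_{q_j-u}^{q_j}\frac{q_j-y}{y(1-y)}\,dy\le\frac{2Nu^2}{1-\beta}\le L-\sqrt L .$$
The last step uses $(1-\beta-L^{-1/2})^2\le(1-\beta)(1-L^{-1/2})$. Since $f_j$ increases on $[0,q_j]$, the posterior satisfies
$$\mathbb P\big(\mu_j\le q_j-u+N^{-1/2}\big)\ge N^{-1/2}f_j(q_j-u)\ge\frac{e^{\sqrt L}}{2m}.\tag{6}$$

**Step 2: most rounds leave many similar experts awake.** The prior has variance $1/(4(2a+3))$. Therefore
$$\mathbb E\big(q_j-\tfrac12\big)^2\le\frac{s/4+s^2/(8a)}{N^2}\le\frac1{8a}.$$
By Chebyshev's inequality, the expected number of non-central experts is at most $m/(8\sqrt L)$.

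Group the central experts by cutting $[\frac12-r,\frac12+r]$ into intervals of length at most $N^{-1/2}$, and assigning $j$ to the interval containing $q_j$. Since $N\le a(L+2)$, we need at most
$$2r\sqrt N+1\le2L^{1/4}\sqrt{L+2}+1\le L$$
groups.

Call a round *good* if the selected expert is central and at least $m/L^2$ other members of its group are awake. Whatever the order of selection, each group accounts for at most $m/L^2+1$ rounds that are not good. The expected number of rounds of the sweep that are not good is thus at most
$$\frac m{8\sqrt L}+\frac mL+L\le\frac m{\sqrt L}.$$

**Step 3: the regret of a good round.** Whether a round is good is determined by the information on which we condition. Let $i$ be the selected expert and $z=q_i-u+2N^{-1/2}$. Let $B$ be the event that some other awake expert has mean at most $z$. Applying (6) within the group of $i$ gives, under the posterior,
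$$\mathbb P(B)\ge1-\exp\Big(-\frac{e^{\sqrt L}}{2L^2}\Big)\ge1-L^{-1/2},$$
because $e^{\sqrt L}\ge L^2\log L$ for $L\ge200$.

The regret of the round is at least $(\mu_i-z)\mathbb I\{B\}$, and $B$ is independent of $\mu_i$ under the posterior. The conditional expected regret is therefore at least $(1-L^{-1/2})(u-3N^{-1/2})$.

**Step 4: summation.** Every round has nonnegative regret. By Steps 2 and 3, the expected regret of the sweep is at least
$$m(1-L^{-1/2})^2(u-3N^{-1/2})\ge m\big(v-4L^{-1/2}v-8v^3-3N^{-1/2}\big)\ge m\big(v-6N^{-1/2}-8v^3\big).$$
Now sum over $N=2a,\dots,2a+n-1$. Since $aL\le9L^2+n$,
$$\sum_Nv\ge\sqrt{2L}\big(\sqrt{2a+n}-\sqrt{2a}\big)\ge\sqrt{2nL}-6L-2\sqrt n .$$
Moreover,
$$\sum_N6N^{-1/2}\le12\sqrt n,\qquad\sum_N8v^3\le\frac{4\sqrt2\,L^{3/2}}{\sqrt{2a-1}}\le2L .$$
The total is at least $m(\sqrt{2nL}-14\sqrt n-8L)$. ∎

*Proof.* [Theorem 2] Take the partition of Lemma 3. If $\Lambda=0$, then $D\le1$ and the bound is trivial. Otherwise, set
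$$m_c=|S_c|,\qquad L_c=\log m_c,\qquad n_c=\Big\lfloor\frac{TL_c}{K\Lambda}\Big\rfloor,$$
so that $\sum_cm_cn_c\le T$.

The environment treats the classes one after another. For class $c$, it performs $n_c$ sweeps, using a graph of $\mathcal G$ in which $S_c$ is independent. In any remaining rounds, it wakes a single expert.

Give the classes independent priors from Lemma 4. Sleeping experts are never observed, so everything seen before class $c$ starts is independent of its means. Lemma 4 therefore applies to each class.

We have $\sqrt{n_c}\ge\sqrt{TL_c/(K\Lambda)}-1$. We also have $\sqrt{2L_c}\le2L_c$, because $L_c=0$ or $L_c\ge\log2$. Hence
$$\sum_cm_c\sqrt{2n_cL_c}\ge\sqrt{2KT\Lambda}-2K\Lambda .$$
By the Cauchy–Schwarz inequality, $\sum_cm_c\sqrt{n_c}\le\sqrt{KT}$. The regret averaged over the prior is thus at least
$$\sqrt{2KT\Lambda}-20\sqrt{KT}-10K\Lambda\;\ge\;\sqrt{2KTD}-22\sqrt{KT}-10KD,$$
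by Lemma 3. Some vector of means attains at least this average. ∎

## C. MOSS and AUER-N

This appendix proves the two statements of Section 4, using the notation of Appendix A.

*Proof.* [Proposition 1] The upper bound is trivial for $T\le K$, so let $T>K$. Run MOSS on the awake set: select an unobserved expert if there is one, and otherwise minimize $\widehat\mu_{t,j}-b(n_{t,j})$, where
$$b(n)=2\sqrt{\log_+(T/(Kn))/n}.$$

Let $Y_j=\sup_n(\xi_{j,n}-b(n))_+$. Lemma 9.3 of Lattimore & Szepesvári (2020), which applies to averages of independent centered $1$-subgaussian variables, gives $\mathbb P(Y_j>x)\le15K/(Tx^2)$ for $x>0$. Hence $\mathbb EY_j\le8\sqrt{K/T}$.

Outside at most $K$ rounds, the selection rule implies
$$\mu_{I_t}-\mu_{j_t}\le(\mu_{I_t}-\widehat\mu_{t,I_t})+b(N_t)+Y_{j_t}.$$
The argument for Term 1 and the bounds (4) do not depend on the selection rule. They bound the expected sums of the first two terms by $\frac32\sqrt{KT}$ and $8\sqrt{KT}$. After conditioning on the awake sets, $j_t$ is deterministic, so the last term contributes at most $8\sqrt{KT}$. The total is at most $19\sqrt{KT}$.

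For the lower bound, let $\Delta=\frac18\min\{1,\sqrt{(K-1)/T}\}$. Expert $1$ has constant loss $\frac12$. The others have independent Bernoulli losses with means $\frac12\pm\Delta$, the signs being independent and uniform. Let $A^t=\{1,J_t\}$, with $J_t$ i.i.d. uniform on $\{2,\dots,K\}$, and fix any graph of $\mathcal G$.

Expert $j\ge2$ is observed at most $T/(K-1)$ times in expectation, and $\mathrm{kl}(\frac12+\Delta,\frac12-\Delta)\le16\Delta^2$. With the other signs fixed, the laws of the learner's history under the two signs of $j$ thus have divergence at most $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. In each round, the learner therefore selects the worse expert with probability at least $1/4$, and the average regret is at least $T\Delta/4$. ∎

*Proof.* [Proposition 2] Let $n=\lfloor T/(2K)\rfloor$ and $\Delta=\min\{1,\sqrt{\log(T/2)/n}\}$. Expert $1$ has constant loss $0$, and all others have constant loss $\Delta$. Wake expert $1$ alone for the first $T-(K-1)n\ge T/2$ rounds. Then, for each $j\ge2$ in turn, wake $\{1,j\}$ for $n$ rounds.

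In these later rounds, $n_{t,1}\ge4n$ and $n_{t,j}<n$, whatever the graph. Either $j$ is unobserved, or its confidence width exceeds that of expert $1$ by at least $\frac12\sqrt{5\log t/n}>\Delta$. So AUER-N always selects $j$. Its regret is
$$(K-1)n\Delta=\Omega\big(\min\{T,\sqrt{KT\log T}\}\big).\qquad∎$$
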